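# The limits of distribution-free smoothing in PDE-regularised spatial quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite-dimensional PDE-regularised quantile estimator of Castiglione, Arnone, Bernardi, Farcomeni and Sangalli, without assuming that the response has a density. The planar domain and the elliptic operator are smooth, the true field satisfies the Neumann conditions, and the locations are sampled from a density bounded above and below. The field has smoothness $s\in[2,4)$, measured by the Hölder regularity of its PDE misfit. The noise, which may be discrete and heteroscedastic, is restricted only by an arbitrary bound on its interquantile ranges. We determine, up to constants, the worst-case truncated error at an interior point, for every sample size, smoothing parameter and range bound. When $s=3$, the single choice $\lambda=n^{-1/2}$ attains the minimax rate for all range bounds at once. No other smoothness in $[2,4)$, and no other order of $\lambda$, has this property. For each $s\neq3$ we construct distributions with two noise regimes under which, with probability bounded away from zero, every value of $\lambda$ loses a power of $n$ in the uniform error over one of the two regions. No rule for selecting a single smoothing parameter can therefore remove the loss.

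*Keywords:* Differential penalisation, Lower bounds, Nonparametric quantile smoothing, Non-regular errors, Smoothing parameter selection

*2020 MSC:* Primary 62G08, Secondary 62C20

## 1. Introduction

This work concerns the accuracy that a penalised quantile surface can achieve when little is known about the noise. Quantile methods are attractive for environmental data because they avoid a model for the response distribution. Their theory, however, usually requires a positive and finite density at the target quantile, and the recommended amount of smoothing depends on this requirement. Rainfall shows how it can fail. The distribution has an atom in dry areas and a spread that varies widely over wet areas, while one smoothing parameter must serve the whole map.

Castiglione et al. [4] estimate a spatial quantile field by minimising the check loss plus $\lambda/2$ times the integrated squared misfit of a Partial Differential Equation (PDE). Their large-sample theorem concerns a fixed finite element mesh, a density at the quantile bounded away from zero and infinity, and $\lambda=O(n^{-1/2})$. In applications they choose $\lambda$ by Generalised Cross-Validation (GCV). We ask how far the guarantees for this method can be extended once the fixed mesh and the density assumption are both removed.

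For least squares with a PDE penalty, convergence rates are given in [1], and minimax rates under an imperfect PDE in [6]. For univariate quantile smoothing splines with regular errors, [15] studies local asymptotics and [12] obtains optimal $L^2$ rates. Non-regular errors are treated by [13] in linear models, and by [16] for kernel methods under polynomial growth conditions and integrated losses. Local polynomial M-estimators that adapt to the noise through data-driven selection are constructed in [5]. The closest pointwise analyses of penalised quantile estimators are [7] and the recent [8]. They concern univariate total variation penalties, whose optimality conditions reduce to statements about intervals and order statistics. No such reduction is available here, since the optimality condition is a fourth-order equation in the plane.

Our contribution has three parts. Throughout, the domain and operator are smooth, the design is random and non-degenerate, and the true field satisfies the boundary conditions. Suppose that the PDE misfit has Hölder regularity $s-2$, where $2\le s<4$, and that the quantiles of levels $\alpha\pm\delta$ are at most $\omega(\delta)$ apart.

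First, we prove that the worst-case error at an interior point has the exact order

$$
\inf_{\delta}\Big\{\omega(\delta)+\frac{1}{\lambda n^2\delta^3}+\Big(\frac{\lambda}{\delta}\Big)^{s/(4-s)}\Big\},
$$

when both quantities are truncated at one. The constants are uniform in $n$, $\lambda$ and the nondecreasing function $\omega$.

Secondly, we deduce when the smoothing can be distribution-free. At $s=3$ the last two terms contain the same power of $\delta$, and $\lambda=n^{-1/2}$ balances them whatever the noise. This scaling, the largest allowed in [4], is then minimax for every $\omega$. For $s\ne3$ no sequence of smoothing parameters has this property.

Thirdly, we show that for $s\neq3$ the obstruction can occur within a single data set. It thus affects GCV, any other selector, and even an oracle that knows the true field.

To our knowledge these three results are new. The tools have familiar sources. The pivotal nature of the quantile score is used for tuning in [2]. Our upper bound adapts the Caccioppoli inequality and the iteration over scales of elliptic regularity theory [9], and never linearises the loss. The lower bounds combine this upper bound with two-point constructions [18] and a change of measure in the spirit of [3].

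Section 2 describes the model, and Section 3 gives a local error bound. Section 4 determines the order of the error, and Section 5 deals with the smoothing parameter. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Spatial quantile regression model

### 2.1. Infinite-dimensional estimation problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with outward normal $\nu$, and let

$$
Lf=-\operatorname{div}(K\nabla f)+b\cdot\nabla f+b_0f .
$$

**Assumption 1.** The boundary $\partial\Omega$ is $C^\infty$. The coefficients are $C^\infty$ on $\bar\Omega$, with $K$ symmetric positive definite and $b_0\ge0$.

**Assumption 2.** The pairs $(p_i,Y_i)$, $i\in\{1,\dots,n\}$, are independent and identically distributed. The locations $p_i$ have a fixed density on $\Omega$, bounded above and away from zero.

Fix $\alpha\in(0,1)$, and set $\rho_\alpha(y)=y\{\alpha-\mathbb I(y<0)\}$ and $\mathcal F=\{f\in H^2(\Omega):K\nabla f\cdot\nu=0\text{ on }\partial\Omega\}$. The following is Problem 1 of [4], with homogeneous data.

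**Problem 1.** Given $\lambda>0$, find a minimiser $\hat f_\lambda$ over $\mathcal F$ of

$$
\frac1n\sum_{i=1}^n\rho_\alpha\big(Y_i-f(p_i)\big)+\frac\lambda2\int_\Omega(Lf)^2 .
$$

A forcing term and non-homogeneous Neumann data are also covered whenever the corresponding boundary value problem has an $H^2$ solution, by subtracting that solution from the data. Minimisers exist, and our results hold for any measurable choice among them.

### 2.2. Classes of distributions

Write $f_\tau(x)=\inf\{y:\mathrm P(Y_1\le y\mid p_1=x)\ge\tau\}$ for the quantile field of level $\tau$. Put $\bar\delta=\min(\alpha,1-\alpha)/5$, and define the range fields

$$
R_\delta(x)=f_{\alpha+\delta}(x)-f_{\alpha-\delta}(x),\qquad 0<\delta\le\bar\delta .
$$

For $2\le s<4$, let $\mathcal G^s=\{f\in\mathcal F:\|Lf\|_{C^{s-2}(\bar\Omega)}\le1\}$. The Hölder norm is read as the $L^\infty$ norm when $s=2$, and as the Lipschitz norm when $s=3$.

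An *envelope* is any nondecreasing function $\omega:(0,\bar\delta]\to[0,\infty)$. We denote by $\mathcal P(s,\omega)$ the class of distributions satisfying Assumption 2 for which

$$
f_\alpha\in\mathcal G^s,\qquad R_\delta(x)\le\omega(\delta)\quad\text{for all }x\text{ and all }\delta\le\bar\delta .
$$

No density, moments or spatial continuity of the noise distribution are required. A density bounded below near the quantile gives an envelope proportional to $\omega_1(\delta)=\delta$. An atom covering the levels $\alpha\pm\bar\delta$ gives $\omega_0\equiv0$. The envelopes $\delta^k$ accommodate densities that vanish ($k<1$) or diverge ($k>1$) at the quantile.

Given $p\in\bar\Omega$, set $B_r=\{x\in\bar\Omega:|x-p|<r\}$, and let $\mathcal F(r)$ consist of the elements of $\mathcal F$ that vanish outside $B_r$. We fix a radius $r_0\le r_*$, where $r_*\le1$ is the constant of Lemma 1 in the Appendix. Whenever $p$ is called *interior*, we take $r_0<\operatorname{dist}(p,\partial\Omega)$.

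Positive constants $c,C,c_0,\dots$, and those implicit in $\asymp$, depend only on $\Omega$, $L$, $\alpha$, $s$, $r_0$ and the bounds on the design density. They never depend on $n$, $\lambda$ or $\omega$.

Our benchmark is

$$
e_n(s,\omega)=\inf_{0<\delta\le\bar\delta}\big\{\omega(\delta)+(\sqrt n\,\delta)^{-s}\big\}.
$$

For $\omega_1$ this has the classical order $n^{-s/(2s+2)}$ of [17]. A standard two-point argument gives the following.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $2\le s<4$, and let $p$ be interior. Every estimator $\tilde f$ of $f_\alpha(p)$ satisfies*

$$
\sup_{\mathrm P\in\mathcal P(s,\omega)}\mathrm P\big\{|\tilde f-f_\alpha(p)|\ge c\min(e_n(s,\omega),1)\big\}\ge\tfrac14 .
$$

## 3. Local error bound

The next result underlies both the upper and the lower bounds. For the latter, we must compare the estimator with a quantile field whose level varies in space.

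**Proposition 2.** *Under Assumptions 1 and 2, there are constants $c_0,q\in(0,1)$ with the following property. Let $p\in\bar\Omega$, $0<\delta\le\bar\delta$ and $0<h\le r_0$. Let $\tau:\bar\Omega\to(\delta,1-\delta)$ be measurable, and suppose that $f^\circ(x)=f_{\tau(x)}(x)$ belongs to $\mathcal F$. Consider the values $\lambda>0$ for which both of these conditions hold.*

*(a) For all $x\in B_{r_0}$,*

$$
f_{\tau(x)+\delta}(x)-f_{\tau(x)-\delta}(x)\le c_0\,\delta\lambda^{-1}\max(h,|x-p|)^4 .
$$

*(b) For $h\le r\le r_0$ and $\varphi\in\mathcal F(r)$, and also for $r=r_0$ and every $\varphi\in\mathcal F$,*

$$
\Big|\mathrm E\{(\alpha-\tau(p_1))\varphi(p_1)\}-\lambda\int_\Omega Lf^\circ\,L\varphi\Big|\le c_0\,\delta r^3\|\varphi\|_{H^2}.
$$

*With probability at least $1-C\exp(-cnh^2\delta^2)$, simultaneously for all such $\lambda$,*

$$
\sup_{B_{qh}}|\hat f_\lambda-f^\circ|\le\delta h^4/\lambda .
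$$

**Corollary 1.** *Under Assumptions 1 and 2, let $f_\alpha\in\mathcal G^s$, and suppose that $s\le3$ or that $p$ is interior. Let $0<\delta\le\bar\delta$ and $0<h\le r_0$ satisfy*

$$
\lambda\le c\,\delta h^{4-s},\qquad R_\delta(x)\le c_0\,\delta\lambda^{-1}\max(h,|x-p|)^4\quad\text{on }B_{r_0}.
$$

*Then $\sup_{B_{qh}}|\hat f_\lambda-f_\alpha|\le\delta h^4/\lambda$ with probability at least $1-C\exp(-cnh^2\delta^2)$.*

The range may thus grow like the fourth power of the distance from $p$, and it is unrestricted outside $B_{r_0}$.

## 4. Exact order of the error

Define

$$
V(\delta)=\frac1{\lambda n^2\delta^3},\qquad W(\delta)=\Big(\frac\lambda\delta\Big)^{s/(4-s)},\qquad E_n(\lambda,s,\omega)=\inf_{0<\delta\le\bar\delta}\{\omega(\delta)+V(\delta)+W(\delta)\}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $2\le s<4$, and let $p$ be interior. For every $n\ge1$, $\lambda>0$ and envelope $\omega$, the following hold with $E_n=E_n(\lambda,s,\omega)$.*

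*(i) There is $\mathrm P\in\mathcal P(s,\omega)$ such that*

$$
\mathrm P\big\{|\hat f_\lambda(p)-f_\alpha(p)|\ge c\min(E_n,1)\big\}\ge c .
$$

*(ii) For every $\mathrm P\in\mathcal P(s,\omega)$ and every $T\ge1$ with $T^4E_n\le c$,*

$$
\mathrm P\big\{|\hat f_\lambda(p)-f_\alpha(p)|>CT^4E_n\big\}\le Ce^{-cT^2}.
$$

*If $s\le3$, part (ii) holds at every $p\in\bar\Omega$, with constants independent of $p$.*

As the tails of the response are unrestricted, we measure risk by

$$
\mathcal R_n(\tilde f;s,\omega)=\sup_{\mathrm P\in\mathcal P(s,\omega)}\big[\mathrm E\min\{|\tilde f-f_\alpha(p)|^2,1\}\big]^{1/2}.
$$

Part (i) bounds this risk from below. For the converse, integrate the tail bound in (ii) up to $T=(c/E_n)^{1/4}$, where the remaining probability is $O(E_n^2)$. This gives

$$
\mathcal R_n(\hat f_\lambda(p);s,\omega)\asymp\min\{E_n(\lambda,s,\omega),1\}. \tag{1}
$$

Moreover, $V^{s/4}W^{(4-s)/4}=(\sqrt n\,\delta)^{-s}$, and $V(\delta)=W(\delta)$ exactly when

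$$
\lambda=n^{-1/2}(\sqrt n\,\delta)^{s-3}. \tag{2}
$$

Hence $e_n\le\inf_\lambda E_n\le2e_n$. By Proposition 1, the minimax risk has order $\min(e_n,1)$, and the PDE estimator attains it for a suitable $\lambda$. The question is whether that $\lambda$ must depend on the noise.

## 5. Smoothing parameter selection

### 5.1. Deterministic choices

For the envelopes $\omega_0$ and $\omega_1$, the minimax rates $a_j$ and the corresponding smoothing parameters $\lambda_j$ from (2) are, up to constants,

$$
a_0=n^{-s/2},\quad\lambda_0=n^{-(4-s)/2},\qquad a_1=n^{-s/(2s+2)},\quad\lambda_1=n^{-2/(s+1)} .
$$

In particular,

$$
\lambda_1/\lambda_0=n^{s(3-s)/(2s+2)}. \tag{3}
$$

**Corollary 2.** *Let Assumptions 1 and 2 hold, let $2\le s<4$, and let $p$ be interior.*

*(i) If $s=3$ and $\lambda=n^{-1/2}$, then, for every $n$ and every envelope $\omega$,*

$$
\mathcal R_n(\hat f_\lambda(p);3,\omega)\le C\inf_{\tilde f}\mathcal R_n(\tilde f;3,\omega).
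$$

*(ii) Conversely, if a deterministic sequence $\lambda=\lambda(n)$ attains the minimax rate over both $\mathcal P(s,\omega_0)$ and $\mathcal P(s,\omega_1)$, then $s=3$ and $\lambda(n)$ is of exact order $n^{-1/2}$.*

With a Lipschitz misfit, the same estimator therefore has error $n^{-3/8}$ under regular noise, $n^{-3k/(2k+6)}$ under the envelope $\delta^k$, and $n^{-3/2}$ under $\omega_0$.

**Remark 1** (Scale). Multiplying the responses by $M$ and dividing $\lambda$ by $M$ multiplies the estimator by $M$. If the Lipschitz norm of the misfit is at most $M$, the corresponding choice is $\lambda=1/(M\sqrt n)$. It depends on the quality of the PDE model, but on no feature of the noise.

**Remark 2** (Heteroscedasticity). The adaptation is also local. Let $Y_i=f_\alpha(p_i)+\sigma(p_i)\epsilon_i$, with $f_\alpha\in\mathcal G^3$ and $\sigma\ge0$ Lipschitz. Let $\epsilon_i$ be independent of $p_i$, with a quantile function that vanishes at $\alpha$ and is Lipschitz near $\alpha$. Take $\lambda=n^{-1/2}$ and

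$$
h=A\max\{(\sigma(p)^2/n)^{1/8},\,n^{-1/6}\},\qquad\delta=T/(\sqrt n\,h).
$$

With $m=\max(h,|x-p|)$ and $A\ge1$, we have $\sigma(p)+m\le2A^{-3}\sqrt n\,m^4$, while $R_\delta(x)=O\{\delta(\sigma(p)+m)\}$. Corollary 1 thus applies for large $A$, $T$ and $n$, and bounds the error by $Th^3$. At every $p\in\bar\Omega$ the error is therefore $O_{\mathrm p}\{(\sigma(p)^2/n)^{3/8}+n^{-1/2}\}$, although $\sigma$ is never estimated.

### 5.2. Data-driven choices

Corollary 2 leaves open whether GCV could recover the right $\lambda$ when $s\ne3$. This is impossible in general, because two noise regimes can coexist in one domain.

Fix two disjoint closed discs in $\Omega$, with centres $x_0,x_1$ and radius $2r_0$. Let $D_0,D_1$ be the concentric closed discs of radius $r_0$. Let $\mathcal P^*(s)$ consist of the distributions satisfying Assumption 2 with $f_\alpha\in\mathcal G^s$ and with $R_\delta\le\omega_j(\delta)$, for all $\delta\le\bar\delta$, on the larger disc around $x_j$. Define the normalised errors

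$$
Z_j(\lambda)=a_j^{-1}\sup_{D_j}|\hat f_\lambda-f_\alpha|,\qquad j\in\{0,1\}.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $2\le s<4$.*

*(i) With probability tending to one, uniformly over $\mathcal P^*(s)$, we have $Z_j(\lambda_j)\le C\log^2n$ for both $j$. When $s=3$, both bounds concern the same fit, with $\lambda=n^{-1/2}$.*

*(ii) Let $s\ne3$ and $0<\beta<s|3-s|/\{12(s+1)\}$. For every sufficiently large $n$, there is $\mathrm P_n\in\mathcal P^*(s)$ under which, with probability at least $c$,*

$$
\max\{Z_0(\lambda),Z_1(\lambda)\}\ge n^\beta\qquad\text{simultaneously for all }\lambda>0 .
$$

## 6. Discussion and future works

For the infinite-dimensional estimator of [4], in the setting considered here, optimal rates need no density assumption. The limit lies in the tuning. Within $2\le s<4$, a single smoothing parameter serves all noise envelopes exactly when the class is defined by a Lipschitz PDE misfit.

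The lower bounds are worst-case statements. Their least favourable distributions are discrete and depend on $n$. Theorem 1(i) and Theorem 2(ii) concern Problem 1 with a scalar $\lambda$, so they do not exclude adaptation by a spatially varying penalty or by another method. We have not optimised the exponent in Theorem 2(ii).

We have also not treated the finite element discretisation. It remains to find how fine the mesh must be to preserve Corollary 2(i), and what happens near the boundary when the true field violates the Neumann conditions.

## Appendix

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $[\cdot]_{1/2}$ for the Hölder seminorm of exponent $1/2$, and $L^*$ for the formal adjoint of $L$. Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$.

### A.1. Two-valued distributions

For interior $p$, $r\le r_0$, $H>0$ and $\delta\le\bar\delta$, put $g(x)=H\chi((x-p)/r)$. Under the distribution $\mathrm P^\pm$, the response at $x$ equals $0$ with probability $\alpha\pm2\delta$, and equals $g(x)$ otherwise. We use three properties.

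First, $f_\alpha=0$ under $\mathrm P^+$, and $f_\alpha=g$ under $\mathrm P^-$. Since $\|Lg\|_{C^{s-2}}\le CHr^{-s}$, there is $c_1\in(0,1]$ such that $g\in\mathcal G^s$ whenever $H\le c_1r^s$.

Secondly, under either distribution $R_{\delta'}=0$ for $\delta'\le\delta$, and $R_{\delta'}\le H$ for all $\delta'$. The envelope $\omega$ is therefore respected if

$$
\delta=\bar\delta\qquad\text{or}\qquad H\le\omega(\delta). \tag{4}
$$

Thirdly, the conditional distributions agree outside $B_r$ and have chi-squared divergence at most $C\delta^2$ inside it. For the whole sample, $\mathrm E^+(d\mathrm P^-/d\mathrm P^+)^2\le\exp(Cnr^2\delta^2)$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$
\mathrm P^+(\mathcal A)\ge \mathrm P^-(\mathcal A)^2e^{-Cnr^2\delta^2},\qquad|\mathrm P^+(\mathcal A)-\mathrm P^-(\mathcal A)|\le\big(e^{Cnr^2\delta^2}-1\big)^{1/2}. \tag{5}
$$

**Proof of Proposition 1:** Let $t=\min(e_n/2,1)$ and $\delta=\min(n^{-1/2}t^{-1/s},\bar\delta)$. If $\delta<\bar\delta$, then $\omega(\delta)\ge e_n-t\ge t$. Take $r=\varepsilon t^{1/s}$ and $H=c_1r^s\le t$, where $\varepsilon\le r_0$. By (4), both $\mathrm P^\pm$ belong to $\mathcal P(s,\omega)$.

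Since $nr^2\delta^2\le\varepsilon^2$, a small constant $\varepsilon$ makes the second bound in (5) at most $1/2$. The two values of $f_\alpha(p)$ differ by $H$. Any estimator thus errs by at least $H/2$, with probability at least $1/4$, under one of the two distributions. □

### A.2. Deterministic estimates

**Lemma 1.** *There are $r_*,\kappa\in(0,1)$, depending only on $\Omega$ and $L$, such that the following hold for all $p\in\bar\Omega$ and $r\le r_*$.*

*(i) For $v\in\mathcal F$, we have $\|v\|_\infty+\|v\|_{H^2}\le C(\|Lv\|+\min_{\bar\Omega}|v|)$.*

*(ii) For $\varphi\in\mathcal F(r)$, we have $\|\varphi\|_{H^2}\le C\|L\varphi\|$ and*

$$
r^{-3}\|\varphi\|_{L^1}+r^{-1}\|\varphi\|_{H^1}+r^{-1}\|\varphi\|_\infty+r^{-1/2}[\varphi]_{1/2}\le C\|\varphi\|_{H^2}.
$$

*(iii) There is a smooth $\eta\in\mathcal F(r)$ with $0\le\eta\le1$, $\eta=1$ on $B_{\kappa r}$, and $r|\nabla\eta|+r^2|\nabla^2\eta|\le C$.*

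**Proof:** We use the elliptic estimate $\|v\|_{H^2}\le C(\|Lv\|+\|v\|)$, valid for $v\in\mathcal F$ [11, Chapter 2].

(i) As $H^2(\Omega)$ embeds in $C^0(\bar\Omega)$, it suffices to bound the $H^2$ norm. If the bound failed, there would be $v_k\in\mathcal F$ with $\|v_k\|_{H^2}=1$, $\|Lv_k\|\to0$ and $\min|v_k|\to0$. By Rellich's theorem and the elliptic estimate, a subsequence converges in $H^2$ to a nonzero $v\in\mathcal F$ that solves $Lv=0$ and vanishes somewhere. Such a solution is smooth. Since $b_0\ge0$, the strong maximum principle and Hopf's lemma [10, Chapter 3] make it constant, which is a contradiction.

(ii) The support of $\varphi$ has area at most $\pi r^2$. The embedding $W^{1,1}(\Omega)\subset L^2(\Omega)$ and Hölder's inequality give $\|\varphi\|_{H^1}\le Cr\|\varphi\|_{H^2}$ and $\|\varphi\|\le Cr^2\|\varphi\|_{H^2}$. The $L^1$ bound follows. For small $r_*$, the term $\|\varphi\|$ can then be absorbed in the elliptic estimate.

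The embedding $W^{2,4/3}(\Omega)\subset C^{1/2}(\bar\Omega)$ similarly gives $[\varphi]_{1/2}\le Cr^{1/2}\|\varphi\|_{H^2}$. The uniform bound follows because $\varphi$ vanishes at a point of $\bar\Omega$ at distance $r$ from $p$.

(iii) Parametrise the boundary locally by arclength, $y=y(u)$, with $y(0)$ a boundary point nearest to $p$. The map $(u,t)\mapsto y(u)-tK(y(u))\nu(y(u))$ gives smooth coordinates near the boundary, with bounds uniform in $p$. In these coordinates the Neumann condition reads $\partial_t\eta=0$ at $t=0$.

The function $\chi((u,t)/(\kappa'r))$ satisfies this condition. For small $\kappa'$, and then small $\kappa\le1/4$, it vanishes at distance $r/2$ or more from $y(0)$, and equals one within distance $3\kappa r$ of $y(0)$. Use this function if $\operatorname{dist}(p,\partial\Omega)\le2\kappa r$. Otherwise use $\chi((x-p)/(2\kappa r))$. □

By Lemma 1(i), the continuous convex functional in Problem 1 is coercive, so it has a minimiser. By the subdifferential sum rule, each minimiser admits $\hat\psi_i\in\partial\rho_\alpha(Y_i-\hat f_\lambda(p_i))\subset[\alpha-1,\alpha]$ such that

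$$
\lambda\int_\Omega L\hat f_\lambda\,L\varphi=\frac1n\sum_{i=1}^n\hat\psi_i\varphi(p_i),\qquad\varphi\in\mathcal F. \tag{6}
$$

**Lemma 2.** *Let $\eta$ be as in Lemma 1(iii), and let $v\in\mathcal F$ satisfy $|v|\le N$ on $B_r$. With $X=r\|L(\eta^2v)\|$,*

$$
r^2\int_\Omega Lv\,L(\eta^4v)\ge\tfrac12X^2-CN^2,\qquad r\|L(\eta^4v)\|\le C(X+N).
$$

**Proof:** Put $z=\eta^2v$ and $G=\|\eta\nabla v\|$. Apply the product rule

$$
L(\zeta v)=\zeta Lv-2K\nabla\zeta\cdot\nabla v+v(L-b_0)\zeta
$$

with $\zeta=\eta^2$, first to $v$ and then to $z$. This gives

$$
\eta^2Lv=Lz+w_1,\qquad L(\eta^4v)=\eta^2(Lz+w_2),
$$

where $|w_1|+|w_2|\le C(\eta|\nabla v|/r+|v|/r^2)\mathbb I_{B_r}$. Hence $r(\|w_1\|+\|w_2\|)\le C(G+N)$.

Integration by parts yields $\int\eta^2vLv\ge cG^2-CNG$. The same integral is at most $CNr\|\eta^2Lv\|\le CN(X+G+N)$. Therefore $G^2\le C(NX+N^2)$, which proves the second claim. The first follows from

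$$
r^2\int_\Omega(Lz+w_1)(Lz+w_2)\ge\tfrac34X^2-C(G^2+N^2)
$$

and Young's inequality. □

### A.3. Local bounds

**Proof of Proposition 2:** Set $q=\kappa/2$ and $\theta=q^4$. Let $r_j=q^jr_0$, and let $J$ be the largest index with $r_J\ge h$. Small constants $\vartheta$, $\varepsilon$ and $c_0$ will be fixed in this order. We may assume $nh^2\delta^2\ge1$, since otherwise the claim is empty for large $C$.

*Step 1: the error equation.* Realise the data as $Y_i=f_{U_i}(p_i)$, where the $U_i$ are independent, uniform on $(0,1)$, and independent of the locations. Then

$$
\psi_i=\alpha-\mathbb I\{U_i\le\tau(p_i)\}\in\partial\rho_\alpha(Y_i-f^\circ(p_i)),
$$

even in the presence of atoms. Put $v=\hat f_\lambda-f^\circ$ and $d_i=\psi_i-\hat\psi_i$. By (6),

$$
\lambda\int_\Omega Lv\,L\varphi+\frac1n\sum_id_i\varphi(p_i)=\Xi(\varphi),\qquad\Xi(\varphi)=\frac1n\sum_i\psi_i\varphi(p_i)-\lambda\int_\Omega Lf^\circ L\varphi. \tag{7}
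$$

Monotonicity of the subdifferential gives $d_iv(p_i)\ge0$ for every $i$. Define

$$
I^+=\{i:0<U_i-\tau(p_i)\le\delta\},\qquad I^-=\{i:-\delta<U_i-\tau(p_i)\le0\}.
$$

Suppose that $h\le r\le r_0$, $p_i\in B_r$, $i\in I^+$ and $v(p_i)>c_0\delta r^4/\lambda$. Condition (a) then gives $Y_i<\hat f_\lambda(p_i)$, so $d_i=1$. The argument for $I^-$ is symmetric. Thus

$$
d_iv(p_i)=|v(p_i)|\quad\text{if }p_i\in B_r,\ \ i\in I^\pm\ \text{ and }\ \pm v(p_i)>c_0\delta r^4/\lambda. \tag{8}
$$

*Step 2: an event that does not depend on $\lambda$.* We use Bernstein's inequality in a separable Hilbert space [14]. If $\xi_i$ are independent and centred, with $\|\xi_i\|\le M_1$ and $\mathrm E\|\xi_i\|^2\le M_2$, then

$$
\mathrm P\Big\{\Big\|\frac1n\sum_i\xi_i\Big\|\ge y\Big\}\le2\exp\Big(-\frac{ny^2}{2M_2+2M_1y/3}\Big).
$$

Take for $\xi_i$ the centred version of $\varphi\mapsto\psi_i\varphi(p_i)$, in the dual of $\mathcal F(r_j)$ with the $H^2$ norm. Lemma 1(ii) and $\mathrm P(p_i\in B_{r_j})\le Cr_j^2$ allow $M_1=Cr_j$ and $M_2=Cr_j^4$. The average therefore has norm at most $c_0\delta r_j^3$, except with probability $2\exp(-cnr_j^2\delta^2)$. The same argument applies on all of $\mathcal F$ at the scale $r_0$, with $M_1,M_2\le C$.

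On these events, condition (b) implies

$$
|\Xi(\varphi)|\le2c_0\delta r_j^3\|\varphi\|_{H^2} \tag{9}
$$

for $\varphi\in\mathcal F(r_j)$ and $j\le J$, and also for all $\varphi\in\mathcal F$ when $j=0$.

Next, choose a $(\vartheta r_j/2)$-net of $B_{r_j}$ with at most $C\vartheta^{-2}$ points. A disc of radius $\vartheta r_j/2$ about a net point has design probability at least $c\vartheta^2r_j^2$. Given its location, each index belongs to $I^\pm$ with probability $\delta$. The binomial Chernoff bound shows that, except with probability $C\exp(-cnr_j^2\delta)$,

$$
\#\{i\in I^\pm:|p_i-x|\le\vartheta r_j\}\ge c_*n\delta r_j^2\qquad\text{for all }x\in B_{r_j}\text{ and both signs}. \tag{10}
$$

Here $c_*$ depends on $\vartheta$, but not on $\varepsilon$ or $c_0$.

The radii $r_0,\dots,r_J$ are geometric and at least $h$, so the total exceptional probability is at most $C\exp(-cnh^2\delta^2)$. None of the underlying events involves $\lambda$. The rest of the proof is deterministic.

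*Step 3: passing to a smaller scale.* Let $r=r_j$ with $j\le J$, and set $N=\varepsilon\delta r^4/\lambda$. We claim that

$$
\sup_{B_r}|v|\le N\quad\Longrightarrow\quad\sup_{B_{qr}}|v|\le\theta N. \tag{11}
$$

Require $c_0\le\theta\varepsilon/2$. Both $\eta^2v$ and $\eta^4v$ belong to $\mathcal F(r)$. Take $\varphi=\eta^4v$ in (7), and put $D=n^{-1}\sum_i\eta(p_i)^4d_iv(p_i)\ge0$. Lemma 2, Lemma 1(ii) and (9) give

$$
\tfrac12X^2+r^2D/\lambda\le CN^2+CN(X+N).
$$

Consequently, for a constant $C_1$ independent of $\vartheta$, $\varepsilon$ and $c_0$,

$$
X\le C_1N,\qquad r^2D/\lambda\le C_1N^2. \tag{12}
$$

Apply Lemma 1(ii) to $\eta^2v$. It gives $|v(x)-v(y)|\le CC_1N(|x-y|/r)^{1/2}$ for $x,y\in B_{\kappa r}$. Fix $\vartheta\le\kappa/2$ with $CC_1\vartheta^{1/2}\le\theta/2$.

Suppose that $|v(x)|>\theta N$ for some $x\in B_{qr}$. Within distance $\vartheta r$ of $x$, we have $\eta=1$, the sign of $v$ is constant, and $|v|>\theta N/2\ge c_0\delta r^4/\lambda$. Every term of $D$ is nonnegative, so (8) and (10) yield $D\ge c_*\delta r^2\theta N/2$.

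Comparison with (12) gives $c_*\theta/2\le C_1\varepsilon$. Fixing $\varepsilon<\min\{1,c_*\theta/(2C_1)\}$ makes this impossible, and proves (11).

*Step 4: the initial scale.* Let $\mu=\min_{\bar\Omega}|v|$. Take $\varphi=v$ in (7), and use (9) and Lemma 1(i). With $\Lambda=Cc_0\delta r_0^3/\lambda$, we obtain

$$
\|Lv\|^2+\frac1{\lambda n}\sum_id_iv(p_i)\le\Lambda(\|Lv\|+\mu).
$$

In particular, $\|Lv\|\le\Lambda+\mu$.

Suppose that $\mu>c_0\delta r_0^4/\lambda$. Then $v$ has constant sign. By (8) and (10) with $x=p$, the second term on the left is at least $c_*\delta r_0^2\mu/\lambda$. This is at least $2\Lambda\mu$ when $c_0$ is small. It follows that $\|Lv\|^2+\Lambda\mu\le\Lambda\|Lv\|$, and hence $\mu\le\Lambda$.

In all cases, therefore, $\mu+\|Lv\|\le Cc_0\delta/\lambda$, with $C$ independent of $c_0$. By Lemma 1(i), a sufficiently small $c_0$ gives $\|v\|_\infty\le\varepsilon\delta r_0^4/\lambda$.

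Now apply (11) for $j=0,\dots,J$. Since $\theta=q^4$, we obtain $|v|\le\varepsilon\delta r_{J+1}^4/\lambda$ on $B_{r_{J+1}}$. As $qh\le r_{J+1}<h$, the proposition follows. □

**Proof of Corollary 1:** Take $\tau\equiv\alpha$. Only condition (b) needs checking. Let $\varphi\in\mathcal F(r)$. On $B_r$ we have $|Lf_\alpha-\ell|\le Cr^{s-2}$, where $\ell$ is a bounded constant if $s\le3$, and an affine function with bounded coefficients if $s>3$. Hence

$$
\Big|\int_\Omega(Lf_\alpha-\ell)L\varphi\Big|\le Cr^{s-1}\|\varphi\|_{H^2}.
$$

If $s\le3$, the Neumann condition and Lemma 1(ii) give

$$
\Big|\int_\Omega L\varphi\Big|=\Big|\int_\Omega(b\cdot\nabla\varphi+b_0\varphi)\Big|\le Cr^2\|\varphi\|_{H^2}.
$$

If $s>3$, then $\varphi$ has compact support in $\Omega$, and $|\int\ell L\varphi|=|\int\varphi L^*\ell|\le Cr^3\|\varphi\|_{H^2}$.

In both cases, $|\int Lf_\alpha L\varphi|\le Cr^{s-1}\|\varphi\|_{H^2}$. For $r=r_0$ this holds on all of $\mathcal F$, by the Cauchy–Schwarz inequality. Since $\lambda\le c\delta h^{4-s}\le c\delta r^{4-s}$, condition (b) follows for small $c$. □

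### A.4. Oversmoothing and undersmoothing

The next two lemmas use the notation of Section A.1.

**Lemma 3.** *Suppose that the conditional distribution agrees with that of $\mathrm P^-$ on $B_{r_0}$, and has $\alpha$-quantile zero elsewhere. If $r\le c$, then, with probability at least $1-C\exp(-cnr^2\delta^2)$,*

$$
|\hat f_\lambda(p)|\le C\delta r^4/\lambda\qquad\text{for all }\lambda>0 .
$$

**Proof:** Apply Proposition 2 with $\tau=\alpha-3\delta\,\mathbb I_{B_r}$. Then $f^\circ=0$, and the left side of (a) vanishes.

At a scale $r'$, the left side of (b) is at most $C\delta r^2\|\varphi\|_\infty\le C\delta r^2r'\|\varphi\|_{H^2}$. This includes the case $r'=r_0$, $\varphi\in\mathcal F$. Thus (b) holds for every $\lambda$ when $h=Ar$, with $A$ a large constant. Finally, $h\le r_0$ because $r\le c$. □

**Lemma 4.** *There are constants $c_2\in(0,1)$ and $T_0$ with the following property. Let $T\ge T_0$, suppose that $r=T/(\sqrt n\,\delta)\le r_0$, and put $\lambda^*=c_2\delta r^4/H$.*

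*(i) Under $\mathrm P^+$, we have $\hat f_{\lambda^*}(p)\ge H/2$ with probability at least $e^{-CT^2}/4$.*

*(ii) Suppose that the conditional distribution agrees with that of $\mathrm P^+$ on $B_r$. With probability at least $e^{-CT^2}/4$, we have $\sup_{B_r}|\hat f_\lambda|\ge H$ for all $\lambda\le\lambda^*$.*

**Proof:** (i) Work first under $\mathrm P^-$, with $\tau\equiv\alpha$ and $f^\circ=g$. The left side of (a) vanishes. At any scale $r'$ occurring in (b),

$$
\lambda^*\Big|\int_\Omega Lg\,L\varphi\Big|\le\lambda^*\|L^*Lg\|_\infty\|\varphi\|_{L^1}\le Cc_2\,\delta\,(r')^3\|\varphi\|_{H^2}.
$$

So (b) holds for small $c_2$.

Take $h=(c_2/2)^{1/4}r$, so that $\delta h^4/\lambda^*=H/2$. For large $T_0$, Proposition 2 gives $\mathrm P^-\{\hat f_{\lambda^*}(p)\ge H/2\}\ge1/2$. The claim follows from (5).

(ii) Let $\varphi(x)=\chi(2(x-p)/r)$, so that $g=H$ on the support of $\varphi$. Define

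$$
S=\frac1n\sum_i\{\alpha-\mathbb I(Y_i=0)\}\varphi(p_i).
$$

Suppose that $\sup_{B_r}|\hat f_\lambda|<H$ for some $\lambda\le\lambda^*$. On the support of $\varphi$, we then have $\hat\psi_i=\alpha$ if $Y_i=H$, and $\hat\psi_i\ge\alpha-1$ if $Y_i=0$. By (6),

$$
S\le\lambda\int_\Omega\hat f_\lambda\,L^*L\varphi\le C_2\lambda^*Hr^{-2}=C_2c_2\delta r^2 .
$$

Under $\mathrm P^-$, the mean of $S$ is $2\delta\,\mathrm E\varphi(p_1)\ge c\delta r^2$. Its variance is at most $Cr^2/n=C\delta^2r^4/T^2$. For small $c_2$ and large $T_0$, Chebyshev's inequality gives $\mathrm P^-\{S>C_2c_2\delta r^2\}\ge1/2$.

Now apply (5), and note that the distribution of $S$ depends only on the conditional distribution within $B_r$. □

### A.5. Main results

**Proof of Theorem 1:** (i) We fix a small $\varepsilon\le1$, then a large $T\ge T_0$ with $c_2T^4\ge1$, and then a small $t_0$. Put $t=\min(E_n/3,t_0)$.

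If $\sqrt n\,\bar\delta\,t^{1/s}<c_2^{1/4}T$, then $t\le Cn^{-s/2}\le C\min(e_n,1)$, and Proposition 1 proves the claim. Assume the contrary, and define

$$
\delta_V=\Big(\frac{c_2T^4}{\lambda n^2t}\Big)^{1/3},\qquad\delta_W=\lambda t^{-(4-s)/s},\qquad\delta=\min\{\max(\delta_V,\delta_W),\bar\delta\}.
$$

Since $\delta_V^3\delta_W=c_2T^4n^{-2}t^{-4/s}$, we have

$$
\sqrt n\,\delta\,t^{1/s}\ge c_2^{1/4}T. \tag{13}
$$

If $\delta<\bar\delta$, then $V(\delta)\le t$ and $W(\delta)\le t$. In that case $\omega(\delta)\ge E_n-2t\ge t$.

*Case $\delta_V\ge\delta_W$.* Take $r=T/(\sqrt n\,\delta)$. By (13), $r\le c_2^{-1/4}t_0^{1/s}\le r_0$. Take

$$
H=c_2\delta r^4/\lambda=c_2T^4/(\lambda n^2\delta^3).
$$

Then $H\ge t$, with equality if $\delta<\bar\delta$. Thus (4) holds, and $\mathrm P^+\in\mathcal P(s,\omega)$. Here $\lambda^*=\lambda$ and $f_\alpha(p)=0$. Lemma 4(i) gives an error of at least $t/2$ with probability at least $c$.

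*Case $\delta_W>\delta_V$.* Take $r=\varepsilon t^{1/s}$ and $H=c_1r^s\le t$. Then $\mathrm P^-\in\mathcal P(s,\omega)$ and $f_\alpha(p)=H$. Since $\delta\le\delta_W$, the bound in Lemma 3 satisfies

$$
C\delta r^4/\lambda\le C\varepsilon^{4-s}r^s\le H/2
$$

for small $\varepsilon$. By (13), $nr^2\delta^2\ge\varepsilon^2c_2^{1/2}T^2$. For large $T$, the error is therefore at least $H/2=c_1\varepsilon^st/2$ with probability at least $1/2$.

(ii) Choose $\delta$ with $\omega(\delta)+V(\delta)+W(\delta)\le2E_n$. Define $h$ by $\delta h^4/\lambda=AT^4E_n$, where $A\ge2/c_0$ is a large constant. Comparing this quantity with each of the three terms gives

$$
\omega(\delta)\le c_0\delta h^4/\lambda,\qquad nh^2\delta^2\ge T^2,\qquad\lambda\le(2/A)^{(4-s)/4}\,\delta h^{4-s}.
$$

Moreover, $h^4\le(2E_n)^{(4-s)/s}AT^4E_n\le r_0^4$ when $T^4E_n\le c$. Corollary 1 now bounds the error by $AT^4E_n$ on all of $B_{qh}$, with probability at least $1-Ce^{-cT^2}$.

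This argument uses the envelope only on $B_{r_0}$. It allows any $p\in\bar\Omega$ when $s\le3$. □

**Proof of Corollary 2:** For $s=3$ and $\lambda=n^{-1/2}$, we have $V(\delta)=W(\delta)=(\sqrt n\,\delta)^{-3}$ for every $\delta$. Hence $E_n\le2e_n$, and (i) follows from (1) and Proposition 1.

For (ii), the definition of $E_n$ gives

$$
E_n(\lambda,s,\omega_0)\ge\max\{(\lambda n^2)^{-1},\lambda^{s/(4-s)}\},\qquad E_n(\lambda,s,\omega_1)\ge\max\{(\lambda n^2)^{-1/4},\lambda^{s/4}\}.
$$

By (1), attaining the rate $a_j$ forces $\lambda(n)/\lambda_j$ to stay bounded away from zero and infinity. By (3), this can hold for both $j$ only when $s=3$. In that case $\lambda_0=\lambda_1=n^{-1/2}$. □

**Proof of Theorem 2:** (i) Taking $\delta=\bar\delta$ for $j=0$ and $\delta=a_1$ for $j=1$ shows that $E_n(\lambda_j,s,\omega_j)\le Ca_j$ for large $n$. Apply the proof of Theorem 1(ii) with $T=A'\sqrt{\log n}$. There $h\ge n^{-1/2}$, so $D_j$ is covered by $O(n)$ discs of radius $qh$ with centres in $D_j$. For a large constant $A'$, a union bound proves the claim.

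(ii) Choose $\beta'$ with $\beta<\beta'<s|3-s|/\{12(s+1)\}$, and put $m=n^{\beta'}$. Then $ma_j\to0$ for both $j$. Set $\delta_0=\bar\delta$ and $\delta_1=ma_1$. For large $n$, condition (4) holds for $\omega_j$ whenever $\delta=\delta_j$ and $H\le ma_j$.

Label the indices $\{k,l\}=\{0,1\}$ so that $\lambda_k<\lambda_l$. Define $\mathrm P_n$ as follows.

- On $D_k$, use $\mathrm P^-$ centred at $x_k$, with $\delta=\delta_k$, $r=(ma_k)^{1/s}$ and $H=c_1ma_k$.
- On $D_l$, use $\mathrm P^+$ centred at $x_l$, with $\delta=\delta_l$, $r=T_0/(\sqrt n\,\delta_l)$ and $H=ma_l$.
- Elsewhere, set the response equal to zero.

Both radii tend to zero, and $f_\alpha$ is the single bump at $x_k$. Hence $\mathrm P_n\in\mathcal P^*(s)$ for large $n$.

Around $x_k$ we have $nr^2\delta^2\ge cm^{2/s}\to\infty$. By Lemma 3, with probability tending to one, $Z_k(\lambda)\ge c_1m/2$ for all $\lambda\ge C\delta_k(ma_k)^{(4-s)/s}$. This threshold is at most $Cm^{4/s}\lambda_k\le Cm^2\lambda_k$.

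By Lemma 4(ii), with probability at least $c$, we have $Z_l(\lambda)\ge m$ for all $\lambda\le c_2T_0^4/(n^2\delta_l^3ma_l)$. This threshold is at least $cm^{-4}\lambda_l$.

By (3) and the choice of $\beta'$, we have $m^6=o(\lambda_l/\lambda_k)$. For large $n$, the two ranges of $\lambda$ therefore cover $(0,\infty)$, and the two events hold together with probability bounded away from zero. Since $c_1m/2\ge n^\beta$ for large $n$, the result follows. □
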